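# The Complexity Returns with a Second Tree: ETH-Tight Bounds for Sparse Loss Localisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localisation of $K$ lossy links from path measurements that form $s$ overlapping trees in a directed network. For one tree, Arya and Veitch find a sparsest solution in linear time. We determine how much of this tractability survives for fixed $s\ge2$. With exact observations, the problem is solvable, up to polynomial factors, in time $2^{O(sK)}K^{(s-1)K}$. This falls to $2^{O(sK)}K^{K}$ if any two paths share at most one segment. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a constant factor. In particular, two shortest-path trees require time $K^{\Omega(K)}$. With interval observations, of arbitrarily small fixed relative width, ETH rules out fixed-parameter algorithms for two trees altogether. These lower bounds are worst-case and use high-precision observations.

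## I. Introduction

A server that probes its clients sees the network as a tree, and can quickly compute the shortest list of lossy links that explains what it sees. What happens when a second server pools its measurements with the first? Each tree is still easy by itself, but the two explanations must now agree on every shared link.

Arya and Veitch [1] solved the single-tree problem and proposed using tree solutions to attack more general measurement topologies. We show how far this programme can go. Tree solutions do confine the search to a number of candidates that is independent of network size. That number is factorial in the sparsity $K$, however, and under ETH every algorithm needs time $K^{\Omega(K)}$.

Call routing *consistent* if any two measured paths share at most one segment. Our contributions, summarised in Table I, are as follows.

**Hardness (time to find a sparsest solution):** For fixed $s\ge2$ and exact observations, the optimal dependence on $K$ under ETH is $K^{\Theta(K)}$ with consistent routing and $K^{\Theta(sK)}$ without it. The constants in the exponents are absolute. The main result is the lower bound, Theorem 2. For $s=2$ it holds even when both sources probe all receivers along unique minimum-hop paths.

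**Uniqueness (number of sparsest solutions):** Two consistent trees can have $K!$ sparsest solutions, and $s$ trees can have $(K!)^{s-1}$. After identifying indistinguishable links, both counts are the largest possible up to a factor $2^{O(sK)}$.

**Recovery (behaviour of $\ell_1$ minimisation):** On two trees with $n$ links, the unique minimal $\ell_1$ solution can have $\Omega(n)$ lossy links when two suffice.

**Noise (interval observations):** Under ETH, the running time for two trees must have an exponent that grows linearly with $K$, as for exhaustive search.

| | One tree | Two consistent trees | $s\ge2$ arbitrary trees |
|---|---|---|---|
| Exact observations | linear [1] | $K^{\Theta(K)}L^{O(1)}$ | $K^{\Theta(sK)}L^{O(1)}$ |
| Interval observations | polynomial | $L^{\Theta(K)}$ | $L^{\Theta(K)}$ |
| Worst ratio of $\ell_1$ support to sparsest | $1$ [1] | $\Theta(n)$ | $\Theta(n)$ |

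*Table I. Here $L$ is the input length in bits and $s$ is fixed. Lower bounds on time assume ETH.*

Section II reviews related work and Section III defines the model. Section IV gives the algorithm and Section V the matching lower bound. Section VI treats noise, and Section VII compares sparsity with $\ell_1$ minimisation.

## II. Related Work

Loss localisation from a single server was studied in [2], and its Boolean version on trees in [3]. Nguyen and Thiran [4] treat the Boolean problem on general topologies using learnt priors. Xu, Mallada and Tang [5] study how many path measurements identify a sparse vector. Our concern is the cost of decoding a given set of measurements.

Finding sparse solutions of general linear systems is NP-hard [6]. So is testing a linear program for degeneracy [7], and our hard instances are degeneracy questions. NP-hardness leaves room for a $2^{O(K)}$ algorithm, which would be attractive when hotspots are few.

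Lower bounds of the form $k^{\Omega(k)}$ under ETH [8] were developed by Lokshtanov, Marx and Saurabh [9]. We borrow their device of packing logarithmically many bits into one choice. Our colouring step is in the spirit of Cygan et al. [10]. Knop, Pilipczuk and Wrochna [11] prove a $2^{\Omega(m\log m)}$ bound for integer programs with $m$ constraints and an arbitrary 0/1 matrix. In our problem the unknowns are real and the matrix comes from trees.

The numerical reductions of Pătraşcu and Williams [12] and Socała [13] attach a separate number to each available choice. We follow that approach for the noisy problem. It is unavailable for exact observations, because $K$ lossy links produce at most $K+1$ distinct observed values in each tree. Section V-A overcomes this obstacle.

The closest work is [1]. We use its formula for the sparsest solution on one tree as the starting point of our algorithm.

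## III. The Multi-Tree Hotspot Problem

### A. Model Definition

**Trees.** A directed network has $s$ sources. The measured paths of source $i$ form a tree $T_i$ whose leaves are receivers and whose root has one outgoing *top link*. Each of the $n$ links lies in at least one tree. A *logical link* of $T_i$ is a maximal chain of links with no branching in $T_i$.

Routing is *consistent* if the links common to any two measured paths form a subpath of both, possibly empty. Unique shortest paths in an acyclic network have this property.

**Loss.** As in [1], a loss probability $p$ is replaced by the additive loss $-\log(1-p)$. With $A$ the path–link incidence matrix, a *solution* is a vector satisfying
$$Ax=y,\qquad x\ge0 .$$
A link is *lossy* if its entry in $x$ is positive. Links with equal columns are *twins*, and we count solutions up to twins.

**Problem.** Given the trees, a rational vector $y$ in binary, and $K\ge1$, the *hotspot problem* asks for a solution with at most $K$ lossy links, if one exists. We write $L$ for the input length.

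**Hypothesis.** Logarithms are binary. By the sparsification lemma [8], ETH provides $\delta>0$ such that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$. We fix $c=\delta/74$.

### B. Crossing Networks

Most of our constructions have the following form. Each of $s\ge2$ sources has a nonempty set of *strands*, partitioned into *bundles*. There is also a family of *crossings*. A crossing is a set of two or more strands, no two from the same source.

The network is built as follows.

- The top link of each source leads to a *hub*.
- Each bundle has a *stem* link from its hub to a new node.
- Each crossing is a link with two new endpoints. Fix an order on the crossings.
- Each strand is a measured path. It follows its top link and stem, traverses its crossings in order, and ends at a new receiver. Every gap along it is bridged by a new *private* link, used by no other path.
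- Each hub has a direct *bypass* link to every receiver of the other sources' strands. These two-link paths are also measured, with observed loss zero.

The network is acyclic, each source's paths form a tree, and every source probes every receiver. Top links and bypasses are lossless in every solution, so we delete their columns and the bypass rows. The remaining matrix has one row per strand. Its columns are the indicator vectors of the bundles, the crossings and the single strands.

**Lemma 1.** *For $s=2$, private links can be added so that every measured path is the unique minimum-hop path between its ends. Routing is then consistent.*

*Proof:* Number the strands of the two sources $1,\dots,m_1$ and $1,\dots,m_2$. Route strand $i$ of source 1 through *cell* links $(i,1),\dots,(i,m_2)$. Route strand $j$ of source 2 through cell links $(1,j),\dots,(m_1,j)$. Identify the two links labelled $(i,j)$ if these strands form a crossing, and otherwise keep them disjoint and private. Bridge each gap by one private link.

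Consider any route from source 1 to the receiver of its strand $i$. It enters at a cell $(i',1)$, alternates cells and bridges, and leaves from $(i,m_2)$. Each bridge between cells raises one coordinate by one, so the route has $m_2+i-i'$ cells. It is shortest exactly when it uses no bridge of source 2, in which case it is strand $i$. Source 2 is symmetric. Bypass paths have two links, and all other routes to receivers are longer. ∎

## IV. Searching for Sparse Solutions

### A. Ambiguity within One Tree

Consider one tree with each logical link replaced by a single link, so that every internal node other than the root has at least two children. Name each link by its lower node $v$, and let $f(v)$ be the father of $v$. Let $\gamma_v$ be the least observation at a leaf in the subtree of $v$, except that $\gamma=0$ at the root.

Arya and Veitch [1, Section IV-B, Properties 2 and 3] prove that their *UpSparse solution* $x^*_v=\gamma_v-\gamma_{f(v)}$ is a sparsest solution. Let $S^*$ be its support. Every other sparse solution stays close to $S^*$.

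**Lemma 2.** *For one tree, the solutions with at most $K$ lossy logical links have at most $64^K$ distinct supports. A list of at most $64^K$ sets of size at most $K$ that includes them all can be computed in time $64^KL^{O(1)}$.*

*Proof:* Let $x$ be such a solution, so $|S^*|\le K$. Let $z_v$ be its total loss from the root to $v$. Then $z_v\le\gamma_v$. Call $v$ *deficient* if $z_v<\gamma_v$. The root and the leaves are not deficient. We use two facts.

(a) If $f(v)$ is deficient, then $v$ is lossy or deficient. Indeed, $x_v=0$ gives $z_v=z_{f(v)}<\gamma_{f(v)}\le\gamma_v$.

(b) If $f(v)$ is not deficient and $v$ is lossy or deficient, then $v\in S^*$. Indeed, $\gamma_{f(v)}=z_{f(v)}\le z_v\le\gamma_v$, and at least one inequality is strict.

Let $D$ be the set of deficient nodes and $D'$ the set of their children. Then $|D'|\ge2|D|$, while (a) gives $|D'|\le K+|D|$. Hence $|D'|\le2K$. By (b), every lossy or deficient $v$ lies in $S^*\cup D'$, which has at most $3K$ elements.

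Scan the tree from the top in a fixed order. At each element of $S^*\cup D'$, record whether it is lossy and whether it is deficient. The earlier records determine whether the next node belongs to $D'$. So $6K$ bits determine the support. Decode all strings of this length, and keep the resulting sets of size at most $K$. ∎

### B. Ambiguity across Trees

Knowing the lossy logical links of each tree does not tell us which of them correspond to the same physical link. This matching step is the expensive one.

**Theorem 1.** *The hotspot problem can be solved in time $\Gamma L^{O(1)}$, where*
$$\Gamma=\begin{cases}2^{O(sK)}K^{(s-1)K}&\text{in general},\\ 2^{O(sK)}K^{K}&\text{for consistent routing}.\end{cases}$$
*If the minimum sparsity is $K$, there are at most $\Gamma$ sparsest solutions up to twins.*

*Proof:* Summing a solution with at most $K$ lossy links along the logical links of $T_i$ gives a solution for that tree. Its support $S_i$ has size at most $K$. By Lemma 2 we can try all possibilities for $(S_1,\dots,S_s)$ in at most $64^{sK}$ trials.

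Call the members of these sets *chosen*. Call a physical link *eligible* if, in every tree containing it, it lies on a chosen logical link. In the right trial all lossy links are eligible. An eligible link is determined up to twins by the set of chosen logical links containing it. There are therefore at most $\tau=(K+1)^s$ classes of eligible links.

Under consistent routing, two logical links intersect in a subpath, since each is a subpath of a measured path. As we walk along one chosen logical link, the set of chosen logical links containing the current link thus changes at most $2sK$ times. We may then take $\tau=sK(2sK+1)$.

In each trial there are at most $(3\tau/K)^K$ sets of at most $K$ classes. Test each by linear programming. Multiplying by $64^{sK}$ gives the stated values of $\Gamma$.

Finally, the columns used by a sparsest solution are independent. Otherwise we could move along a null vector until one entry vanished. A sparsest solution is therefore determined by its support, which gives the count. ∎

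**The count is tight.** Take a crossing network with $K$ strands per source, each in its own bundle and each with observation 1. Include all $K^s$ crossings that contain one strand of every source. Each strand of source 1 needs its own lossy link. Each partition of all the strands into $K$ crossings therefore gives a sparsest solution. There are $(K!)^{s-1}$ such partitions, and for $s=2$ the routing is consistent by Lemma 1.

## V. A Matching Lower Bound

A large number of solutions does not by itself make one hard to find. We now show that the running time in Theorem 1 is also necessary.

**Theorem 2.** *Assume ETH and fix $s\ge2$. No algorithm decides the hotspot problem for $s$ trees in time $K^{c(s-1)K}L^{O(1)}$. This holds for acyclic networks in which every source probes every receiver. For $s=2$, it holds even if all measured paths are unique minimum-hop paths.*

We first compress a formula into one linear equation whose unknowns draw their values from a small common stock. We then represent each unknown by one strand, and build the stock only once.

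### A. From a Formula to One Equation

**Lemma 3.** *Fix an integer $\sigma\ge1$. From a 3-CNF formula with a sufficiently large number $N$ of clauses, one can compute in polynomial time positive integers $a_1,\dots,a_q$, an integer $t$, and finite sets of integers $U_1,\dots,U_q,W_0$, each containing $0$, such that:*

1. *The formula is satisfiable if and only if*
$$\sum_{j=1}^q a_ju_j=t\quad\text{for some }u_j\in U_j. \tag{1}$$
2. *$q\le(72+o(1))N/(\sigma\log N)$.*
3. *$W_0$ has $O(\sqrt N)$ elements, each of $O(\log^2N)$ bits. Every element of every $U_j$ is given as a sum of $\sigma$ elements of $W_0$.*

*Proof:* Put
$$g=\sigma\lfloor(\log N)/24\rfloor,\qquad r=12g,\qquad k=\lceil N/g\rceil .$$
Then $2^{r/\sigma}\le\sqrt N$.

*Step 1: words and tests.* Treat each occurrence of a variable as a separate Boolean, and require consecutive occurrences of the same variable to be equal. Split the clauses into $k$ groups of at most $g$. The equalities between different groups form a multigraph on the groups, of degree at most $6g$. Colour its edges greedily with $1,\dots,r-1$ so that edges with a common end have different colours.

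Consider an assignment to the occurrences in group $j$ that satisfies its clauses and internal equalities. Record it as a word $X\in\{0,1\}^r$ with $X_r=1$. For $b<r$, let $X_b$ be the value of the occurrence at group $j$'s end of its edge of colour $b$, or $0$ if it has no such edge. Let $\mathcal X_j$ consist of these words and the zero word. Fix $X^0=(1,\dots,1)$.

A *test* of colour $b$ is a pair $(j,j')$, and it is passed if $X^j_b=X^{j'}_b$. Take one test for each edge, with that edge's colour. Add a test $(j,0)$ of colour $r$ for each $j$, which excludes the zero word. The formula is satisfiable exactly when some choice of $X^j\in\mathcal X_j$ passes all tests. Each colour has at most $k$ tests.

*Step 2: checking $r^2$ tests at once.* Choose distinct primes $p_1,\dots,p_r$ between $2^r$ and $2^{r+1}$. They exist for large $r$ by the prime number theorem. Let $M<2^{r(r+1)}$ be their product. By the Chinese remainder theorem, choose $0<e_b<M$ congruent to $1$ modulo $p_b$ and to $0$ modulo the other primes. Encode each word, including the constant $X^0$, by
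$$u_j=\sum_{b=1}^r e_bX^j_b .$$
Thus $0\le u_j<rM$ and $u_j\equiv X^j_b\pmod{p_b}$. Let $U_j$ be the set of encodings of $\mathcal X_j$.

Divide the tests into $H=\lceil k/r\rceil$ batches, each with at most $r$ tests of each colour. List the tests of colour $b$ in batch $h$ as $(j_\ell,j'_\ell)$ for $\ell=0,1,\dots$, and put
$$D_{h,b}=\sum_\ell2^\ell\,(u_{j_\ell}-u_{j'_\ell}),\qquad Q_h=\sum_{b=1}^r\frac{D_{h,b}}{p_b}.$$

Modulo $p_b$, the number $D_{h,b}$ equals $\sum_\ell2^\ell d_\ell$, where $d_\ell=X^{j_\ell}_b-X^{j'_\ell}_b\in\{-1,0,1\}$. This sum has absolute value below $2^r<p_b$. It vanishes only when all $d_\ell$ vanish, because its highest nonzero term outweighs the rest. So $p_b$ divides $D_{h,b}$ exactly when all these tests pass.

Since $MQ_h\equiv(M/p_b)D_{h,b}\pmod{p_b}$ for each $b$, it follows that
$$\text{all tests in batch }h\text{ pass}\iff Q_h\in\mathbb Z .$$

*Step 3: certifying integrality.* We have $|D_{h,b}|<2^r rM$, so $|Q_h|<r^2M$. As $2r^2\le2^r$, this gives $0<Q_h+r^2M<2^{r(r+2)}$. Hence $Q_h$ is an integer exactly when
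$$Q_h+r^2M=\sum_{d=0}^{r+1}2^{rd}v_{h,d}\quad\text{for some }v_{h,d}\in\{0,\dots,2^r-1\}. \tag{2}$$
Make these digits new unknowns. For large $N$ there are $H(r+2)\le2k$ of them.

Let $E_h$ be $M$ times the difference of the two sides of (2). It is an affine function of the unknowns with integer coefficients. For all allowed values, $|E_h|<Z:=M2^{r(r+2)}$. Therefore $\sum_hZ^hE_h=0$ exactly when all $E_h$ vanish, since the first nonzero one would have to be divisible by $Z$.

Collect terms and relabel the unknowns to obtain (1). Drop any unknown with coefficient zero. If a coefficient is negative, negate both it and the corresponding set of values. At most $3k$ unknowns remain, which proves claims 1 and 2.

*Step 4: the common stock.* Every allowed value has the form $\pm\sum_be_bX_b$ or $\pm\sum_b2^{b-1}X_b$ with $X\in\{0,1\}^r$. Cut the $r$ positions into $\sigma$ equal blocks. Let $W_0$ contain all values of these forms with $X$ supported in one block. Then $|W_0|\le4\sigma\sqrt N$, and its elements have $O(r^2)$ bits. This proves claim 3.

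All numbers have polynomially many bits, and $2^r\le N^{\sigma/2}$. The construction, including the search for primes, thus takes polynomial time. ∎

### B. From One Equation to Trees

Apply Lemma 3 with $\sigma=s-1$. Let $W$ contain $1$, all numbers met while building each nonzero $|w|$, $w\in W_0$, from its binary expansion by doubling and adding one, and the negatives of all these. Then $|W|=O(\sqrt N\log^2N)$.

Define the following tuples, called *relations*. For each positive $w\in W$, take the pair $(w,-w)$. If $w>1$, also take one triple $(w',w'',-w)$ with $w',w''\in W$ positive and $w'+w''=w$. By induction on $w$, a function $\mu:W\to\mathbb R$ sums to zero over every relation exactly when $\mu(w)=\mu(1)w$ for all $w$.

**The network.** Form the following crossing network.

- Each source $i\ge2$ has a strand $C_{i,w}$ for each $w\in W$, in its own bundle.
- Source 1 has a bundle for each relation, with one strand per entry, counting repeats. A strand for entry $w$ has a two-strand crossing with $C_{i,w}$ for each $i\ge2$.
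- Source 1 also has *item* strands $I_1,\dots,I_q$, each in its own bundle. For each nonzero $u\in U_j$, written as $u=w_2+\dots+w_s$ with $w_i\in W_0$, there is a crossing $\langle j,u\rangle$. It consists of $I_j$ and the strands $C_{i,w_i}$ with $w_i\ne0$.

The stems and crossings in the second item are the *frame links*. Let $\phi_1,\dots,\phi_F$ be their columns, which vanish on item strands. The number of strands is
$$m=q+O(\sqrt N\log^2N).$$

**The observations.** Let $y^0$ equal $a_j$ on $I_j$, equal $t$ on $C_{2,1}$, and vanish elsewhere. Put
$$B=s\cdot m!\,\bigl(m+\|y^0\|_1\bigr),\qquad y=y^0+\sum_{\nu=1}^FB^\nu\phi_\nu,\qquad K=m-1 .$$
Every strand has a positive observation, because each non-item strand contains a frame link and $B>|t|$. Placing each observation on a private link gives a solution with $m$ lossy links. The question is whether one link can be saved.

**Properties of the construction.** On non-item strands, define $\lambda^*$ to be $w$ on each $C_{i,w}$ and $-w$ on each strand for an entry $w$.

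**1.** *A vector $\lambda\in\mathbb R^m$ is orthogonal to all $\phi_\nu$ if and only if, for some real $\theta$, it equals $\theta\lambda^*$ on the non-item strands.*

*Proof:* Every $w\in W$ is an entry of some relation. Orthogonality to the frame crossings thus says that $\lambda(C_{i,w})=\mu(w)$ is independent of $i$, and that $\lambda=-\mu(w)$ on every strand for entry $w$. Orthogonality to the frame stems then says that $\mu$ sums to zero over every relation. ∎

**2.** *If (1) is solvable, there is a solution with at most $m-1$ lossy links.*

*Proof:* Put loss $a_j$ on $\langle j,u_j\rangle$, or on a private link of $I_j$ if $u_j=0$. Subtract the resulting path losses from $y^0$, and call the remainder $\rho$. It vanishes on item strands and satisfies $\|\rho\|_1\le s\|y^0\|_1$. Moreover,
$$\lambda^*\cdot\rho=t-\sum_ja_ju_j=0 .$$

By Property 1, $\rho$ is orthogonal to every vector that is orthogonal to all $\phi_\nu$. Hence $\rho=\sum_\nu\xi_\nu\phi_\nu$ for some real $\xi$. Cramer's rule, applied to a maximal nonsingular submatrix of the 0/1 frame matrix, lets us take $|\xi_\nu|\le m!\,\|\rho\|_1\le B$. Giving frame link $\nu$ the loss $B^\nu+\xi_\nu\ge0$ completes a solution for $y$.

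Extend $\lambda^*$ by $\lambda^*(I_j)=-u_j$. Every column just used is orthogonal to this nonzero vector, so these columns span a space of dimension at most $m-1$. By Carathéodory's theorem for cones, $y$ is a nonnegative combination of at most $m-1$ of them. ∎

**3.** *If there is a solution with at most $m-1$ lossy links, then (1) is solvable.*

*Proof:* Some nonzero vector $\lambda$ is orthogonal to the columns of all lossy links. By Cramer's rule its entries can be taken to be zeros or signed minors of a 0/1 matrix. So $\lambda$ is integral and $\|\lambda\|_\infty\le m!$. Now
$$0=\lambda\cdot y=\lambda\cdot y^0+\sum_{\nu=1}^FB^\nu(\lambda\cdot\phi_\nu).$$
The integers $\lambda\cdot y^0,\lambda\cdot\phi_1,\dots,\lambda\cdot\phi_F$ all have absolute value below $B$. They therefore all vanish, since the first nonzero one would be divisible by $B$. By Property 1, $\lambda=\theta\lambda^*$ on the non-item strands.

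Strand $I_j$ has observation $a_j>0$, so we can pick a lossy link on it. If this is a crossing $\langle j,u\rangle$, put $u_j=u$. Otherwise its column is the indicator of $I_j$, and we put $u_j=0$. In both cases $u_j\in U_j$, and orthogonality gives $\lambda(I_j)=-\theta u_j$.

Since $\lambda\ne0$, we must have $\theta\ne0$. Finally,
$$0=\lambda\cdot y^0=\theta\Bigl(t-\sum_ja_ju_j\Bigr),$$
which is (1). ∎

*Proof of Theorem 2:* For fixed $s$ the instance is built in time polynomial in $N$, using Lemma 1 when $s=2$. By Lemma 3 and Properties 2 and 3, it has a solution with at most $K$ lossy links exactly when the formula is satisfiable.

For large $N$ we have $K\le73N/((s-1)\log N)\le N$, so $(s-1)K\log K\le73N$. The supposed algorithm would decide satisfiability in time $2^{73cN}N^{O(1)}=O(2^{\delta N})$, contradicting ETH. ∎

Adding sources with disjoint lossless paths extends the two-tree bound to consistent routing for every fixed $s\ge2$. Both cases of Theorem 1 are therefore tight up to a constant factor in the exponent.

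## VI. The Noisy Problem

In the noisy model of [1], each observation is an interval, which we take to have rational endpoints. We seek $x\ge0$ with at most $K$ lossy links and $y^\ell\le Ax\le y^u$.

### A. One Tree

For one tree the problem is polynomial, as stated in [1], although the algorithm UpSparse$^+$ given there needs a correction. Let the node below the top link have a leaf child with interval $[0,2]$, and an internal child whose leaves have intervals $[1,5]$ and $[5,5]$. That algorithm puts loss 1 on the top link and 4 on the link to the internal child. Loss 5 on the latter link alone suffices.

For a correct method, let $\bar z_v$ be the least upper endpoint in the subtree of $v$. Given a feasible solution, raise the cumulative loss at each node to $\bar z_v$, where $v$ is the last lossy link on the path to that node. Leave it at zero if there is no such link. Cumulative losses remain nondecreasing down the tree, all intervals are respected, and no new link becomes lossy. Dynamic programming over pairs (node, last lossy link) therefore finds an optimum in polynomial time.

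### B. Two Trees

Exhaustive search solves the noisy problem in time $L^{K+O(1)}$. For two trees, its exponent is already optimal up to a constant factor. The reason is that intervals allow arbitrarily many different numbers to appear among the observations.

**Theorem 3.** *Assume ETH and fix a rational $\varepsilon>0$. For no function $\psi$ can the noisy problem for two trees be decided in time $\psi(K)L^{cK+O(1)}$. This holds even if $y^u\le(1+\varepsilon)y^\ell$, the network is acyclic, and both sources probe all receivers along unique minimum-hop paths.*

*Proof:* The textbook reduction [14, Section 34.5] turns a 3-CNF formula with $N$ clauses into an equivalent Subset Sum instance. It has between $2N$ and $8N$ positive integers and a positive target $t$, all of $O(N)$ bits. Let $\Delta$ be one more than the sum of the integers, and put $\Lambda=\Delta+\lceil2\Delta/\varepsilon\rceil$.

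For a fixed $k$, split the integers into $k$ nonempty groups of size at most $\lceil8N/k\rceil$. Set $K=2k$.

*Construction.* For group $i$, add $\Lambda$ to each distinct subset sum and list the results as $w_1<\dots<w_d$, suppressing the index $i$. Note that $w_d<w_1+\Delta$. Create a link $\alpha_i$ and a *spine* $v_0\to v_1\to\dots\to v_d$. Each source has a top link leading to a hub.

Join hub 1 to the tail of $\alpha_i$, and the head of $\alpha_i$ to $v_0$. Attach a receiver to each $v_j$ by a leaf link. Source 1 probes these receivers through $\alpha_i$ and the spine, with intervals
$$[w_1,w_d]\ \ (j=0),\qquad[w_{j+1},\,w_j+\Delta]\ \ (0<j<d),\qquad[w_1+\Delta,\,w_d+\Delta]\ \ (j=d).$$

For each group, source 2 has a *spine path*. It goes from hub 2 directly to $v_0$, along the spine, and on to a new receiver. Its observation is exactly $\Delta$. Source 2 also has one *sum path* through $\alpha_1,\dots,\alpha_k$ to a new receiver, with private links bridging the gaps. Its observation is exactly $k\Lambda+t$.

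Add bypasses with observation zero as in Section III-B. The network is acyclic. The sum path is the only route from source 2 to its receiver. Any alternative to another measured path replaces a direct link out of a hub by a longer detour. All measured paths are thus unique minimum-hop paths. Every interval that is not a single point lies in $[\Lambda,\Lambda+2\Delta]$, so $y^u\le(1+\varepsilon)y^\ell$.

*A subset gives a solution.* Suppose the subset's part in group $i$ corresponds to $w_j$. Put loss $w_j$ on $\alpha_i$ and loss $\Delta$ on $v_{j-1}\to v_j$. The receivers at $v_0,\dots,v_{j-1}$ see $w_j$, and the rest see $w_j+\Delta$. These values lie in their intervals because the list is increasing and $w_d<w_1+\Delta$. The observations of source 2 are also met, using $2k$ lossy links.

*A solution gives a subset.* The top links are lossless. In each group, consider the spine path and the path from source 1 to the receiver at $v_0$. Apart from top links, these $2k$ paths are link-disjoint, and each needs a lossy link. Each therefore contains exactly one, and no other link is lossy.

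Fix a group, and let $a\in[w_1,w_d]$ be the loss on the path to the receiver at $v_0$. The receiver at $v_d$ must see at least $w_1+\Delta$, which exceeds both $a$ and $\Delta$. Its path must therefore contain both lossy links of the group. So the loss $a$ occurs above $v_0$, and the loss $\Delta$ occurs on some spine link $v_{j-1}\to v_j$.

The interval at $v_{j-1}$ gives $a\ge w_j$. The interval at $v_j$ gives $a+\Delta\le w_j+\Delta$. Hence $a=w_j$, and $\alpha_i$ carries either zero or a member of its list.

If some $\alpha_i$ carried zero, the sum path would have loss below $(k-1)\Lambda+\Delta\le k\Lambda$. Thus every $\alpha_i$ carries a member of its list, and the corresponding subset sums add to $t$.

*Running time.* For fixed $k$, the instance has length $L\le2^{8N/k}N^{O(1)}$ and is built in time polynomial in this bound. The supposed algorithm would decide satisfiability in time $2^{(16c+O(1/k))N}N^{O(1)}$. Since $16c<\delta$, a large enough $k$ contradicts ETH. ∎

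## VII. Comparisons

For one tree with exact observations, the minimal $\ell_1$ solution is unique and sparsest [1]. One might hope that it remains a good approximation for two trees. It can be as bad as possible, up to a constant factor.

**Proposition 1.** *There are arbitrarily large networks with two consistent trees, $n$ links and exact observations, in which a solution with two lossy links exists but the unique minimal $\ell_1$ solution has $\Omega(n)$.*

*Proof:* Give source 1 a single strand with observation $N\ge2$. Give source 2 one bundle of $N$ strands, each with observation 1 and each crossing the first strand. The network of Lemma 1 has $n=O(N)$ links. Loss $N$ on the stem of source 1 and loss 1 on the stem of source 2 form a solution.

Every solution has $\ell_1$ norm at least $N$, with equality exactly when all its lossy links lie on the strand of source 1. The observations of source 2 then force loss 1 on each of the $N$ crossings. This is a solution, so it is the unique minimiser. ∎

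In this example UpSparse, run on either tree alone, returns the single logical link used there by the sparse solution. Pooling the measurements in one $\ell_1$ program thus does worse than treating the trees separately.

## VIII. Conclusion

With exact observations, the single-tree solution of [1] extends to a fixed-parameter algorithm for any fixed number of trees. The price is a factor $K^{\Theta(K)}$ under consistent routing and $K^{\Theta(sK)}$ in general, and under ETH it cannot be avoided. With interval observations, ETH excludes fixed-parameter algorithms already for two trees.

Our lower bounds concern exact minimisation in the worst case, and they use observations or interval endpoints with polynomially many bits. They do not settle the complexity for low-precision data, or how well the sparsest solution on two trees can be approximated.
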